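# When Is a Residual Direction Certifiable Without Independence?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study certificates for the direction $v$ in the model $\Sigma=C+\beta vv^\top$, computed from a Gaussian analysis record and a Gaussian reference record whose joint law is unknown. The Contrast Audit Procedure (CAP) asks for independent records, but its probability bounds use only the two marginal laws. We find the limit of guarantees of this kind.

Let both records have length $T$ in dimension $n$, and let $\delta=\beta v^\top C^{-1}v$ be the whitened gap. Let $n\to\infty$ and $T/n\to\infty$, with error probability tending to zero subexponentially in $n$. If a certificate must be valid, and must be issued, for every background, direction and coupling of the records, the critical length is exactly $16\,n/\delta^2$. CAP's sufficient condition at $C=I$ is $4096\,n/\delta^2$. If the certificate must be valid under every coupling but need only be issued under independence, the critical length is exactly $(6+4\sqrt2)\,n/\delta^2$. An outlier is already visible at $2n/\delta^2$, but up to the larger length it can be forged by dependent records that contain no anomaly.

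Both lower bounds cover all rules, and a single guard attains both. At fixed aspect ratios we obtain the second threshold in closed form for rules that decide from the whitened spectrum.

## 1 Introduction

A certificate for a residual direction rests on two claims: each record has the stated law, and the two records are related in the stated way. The second claim is harder to document. A reference may overlap the analysis window, share a noise source with it, or have been picked from an archive after the window was seen.

CAP (Anonymous, 2027) returns the leading direction of a covariance contrast once a spike guard and a gap guard pass. Its theorem mode abstains unless independence is documented. In its proofs, however, the two records meet only through a union bound (Lemmas A.1 and A.4 there). Its probability bounds therefore hold however the records are coupled. Those bounds also require very long records. We ask how much of that length is needed by any rule that does not rely on independence. Table 1 gives the answer.

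**Table 1:** Record lengths for Gaussian records of equal length, as $n\to\infty$ and $T/n\to\infty$. The bold entries are exact worst-case thresholds over all rules with subexponentially vanishing error probability.

| Valid under | Returns under | $T\delta^2/n$ | Status |
|---|---|---|---|
| independence | independence | $2$ | known outlier transition |
| every coupling | independence | $\mathbf{6+4\sqrt2\approx11.66}$ | Thms. 3.1(i), 4.2(i) |
| every coupling | every coupling | $\mathbf{16}$ | Thms. 3.1(ii), 4.2(ii) |
| every coupling | every coupling | $4096$ | CAP's sufficient condition at $C=I$ |

**Related work.** For independent records, the outlier transition of the whitened covariance is known (Nadakuditi & Silverstein, 2010; Dharmawansa et al., 2014; Wang & Yao, 2017). Johnstone & Onatski (2020) show that invariant tests cannot be consistent below it. Gavish et al. (2022) compute eigenvector angles above it. Worst-case bounds with fixed marginals are classical for scalar sums (Rüschendorf, 1982). Recent work on hidden pairing gives minimax rates in kernel mean distance for i.i.d. pairs (arXiv:2612.23593).

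The closest idea to ours is in Guionnet & Maïda (2020). They tilt the relative rotation of two matrices with fixed spectra, which pushes the top eigenvalue of the sum towards the sum of the two edges. Mergny & Potters (2022) treat products. These are large-deviation results about one eigenvalue. We also borrow the idea of quietly planting a vector near a spectral edge (Bandeira et al., 2020), and that of choosing a prior whose likelihood ratio is essentially invariant (Kiefer & Schwartz, 1965).

**Research gap.** To our knowledge, no sharp threshold is known for this problem without independence. Forging the top eigenvalue does not suffice for a lower bound. A rule can also inspect the other eigenvalues and the eigenvectors, or split the records. The forgery must reproduce all of the data up to contiguity while keeping both marginal laws exact.

**Our contributions.** **(1)** We construct such a forgery. It gives sharp lower bounds for all rules when the records are much longer than the dimension, and for spectral rules at fixed aspect ratios (§3). **(2)** We give a finite-sample Gaussian certificate with one guard that attains these bounds (§4). **(3)** We deduce the exact record length needed as contamination of the reference approaches one (§5).

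## 2 Problem formulation: records with an unknown joint law

Let $n\ge2$, $C\succ0$, $\beta\ge0$, $\|v\|=1$, and

$$\Sigma=C+\beta vv^\top,\qquad \delta=\beta v^\top C^{-1}v .$$

The analysis record has $T_1>n$ i.i.d. draws from $N(0,\Sigma)$. The reference record has $T_2>n$ i.i.d. draws from $N(0,C)$. A *coupling* is any joint law of the two records with these marginals. The known-mean sample covariances are $\hat\Sigma$ and $\hat C$. The *whitened spectrum* is the spectrum of $\hat C^{-1}\hat\Sigma$, and $\hat\ell$ is its largest element.

**Definition 2.1 (Certificates).** A *rule*, possibly randomised, either abstains or returns a unit vector $\hat v$ and a radius $\hat\rho$.

- It has *null level $\alpha$ at $C$* if, when $\Sigma=C$, it returns with probability at most $\alpha$ under every coupling.
- It is an *$\alpha$-certificate* if it has null level $\alpha$ at every $C$ and, for every parameter with $\beta>0$ and every coupling, it returns with $\sin\angle(\hat v,v)>\hat\rho$ with probability at most $\alpha$.
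- It is *spectral* if its decision to return uses the data only through the whitened spectrum.

**Two regimes.** Put $\sigma_i=\sqrt{n/T_i}$ and $\sigma=(\sigma_1^2+\sigma_2^2)^{1/2}$. As $n\to\infty$ we consider:

- **(W)** the weak-gap regime, where $\sigma\to0$ and $\sigma_1/\sigma_2$ has a limit in $(0,\infty)$;
- **(P)** the proportional regime, where each $\sigma_i$ has a limit in $(0,1)$.

**Two thresholds.** Let $\delta_F$ be the positive root of $\delta^2=\sigma_1^2+(1+\delta)^2\sigma_2^2$, and define

$$\psi(\delta)=\frac{(1+\delta)(\delta+\sigma_1^2)}{\delta-(1+\delta)\sigma_2^2},\qquad \kappa=\Big(\frac{1+\sigma_1}{1-\sigma_2}\Big)^2 .$$

For independent records with $\delta>\delta_F$, the whitened spectrum has an outlier near $\psi(\delta)$, and $\psi$ is increasing in this range. The number $\kappa$ is the Weyl-type bound on $\hat\ell$ that the two marginal spectra give when $\beta=0$.

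Let $\delta^\dagger>\delta_F$ solve $\psi(\delta^\dagger)=\kappa$. Substituting $1+\delta=k\sqrt\kappa$ gives $k+1/k=2+2\sigma_1\sigma_2$, so

$$1+\delta^\dagger=\frac{1+\sigma_1}{1-\sigma_2}\Big(1+\sigma_1\sigma_2+\sqrt{\sigma_1\sigma_2(2+\sigma_1\sigma_2)}\Big).\tag{1}$$

We have $\delta_F<\sqrt\kappa-1<\delta^\dagger$. In (W) these three numbers are asymptotic to

$$\sqrt{\sigma_1^2+\sigma_2^2},\qquad \sigma_1+\sigma_2,\qquad \sigma_1+\sigma_2+\sqrt{2\sigma_1\sigma_2}.\tag{2}$$

## 3 Dependence can forge a visible outlier

The main lower bound is local. It holds near every background, even when that background is known up to a constant multiple of the sampling error.

**Theorem 3.1 (All rules, weak gap).** *Assume (W), let $\alpha_n\to0$, and suppose that either*

*(i) $\delta/\delta^\dagger\to\theta\in(0,1)$, or*

*(ii) $T_1=T_2$ and $\delta/(4\sigma_1)\to\theta\in(0,1)$.*

*There is a constant $K$ with the following property. Take any sequence $C_0\succ0$, and any rules with null level $\alpha_n$ throughout*

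$$\mathcal N=\{C:\ \|C_0^{-1/2}CC_0^{-1/2}-I\|_{\rm op}\le K\sigma\}.$$

*Then there are parameters with $C\in\mathcal N$ and gap $\delta$, and couplings, under which the probability of returning tends to zero. In case (i) the records can be taken independent.*

**Theorem 3.2 (Fixed aspect ratios).** *Assume (P). Consider rules with null level $\alpha_n\to0$ at $C=I$, applied to independent records.*

*(i) If $\delta/\delta^\dagger\to\theta\in(0,1)$ and the rules are spectral, the probability of returning tends to zero at every parameter with gap $\delta$.*

*(ii) If $\delta/(\sqrt\kappa-1)\to\theta\in(0,1)$, then for arbitrary rules it tends to zero at some parameter with gap $\delta$.*

Part (i) covers the gap guard with any fixed cutoff. It also covers the largest-root, log-determinant and whitened-Frobenius gates that Anonymous (2027) compares with CAP.

**Remark 3.1 (How the forgery works).** A white Wishart matrix has many approximate eigenvectors near each edge of its spectrum, so planting one more cannot be reliably detected. We plant the same vector near the top of the analysis spectrum and near the bottom of the reference spectrum. The ratio then has an outlier that can approach $\kappa$. Up to contiguity, a true anomaly differs from this configuration by a rank-one change of basis. In (W), a small uncertainty about $C$ hides that change.

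## 4 One guard attains the thresholds

Fix $t>0$ such that $q_i=(\sqrt n+\sqrt{2t})/\sqrt{T_i}<1$ for $i=1,2$.

**Algorithm 1 (One-guard certificate).**

1. Form $R_-=\dfrac{\hat\Sigma}{(1+q_1)^2}-\dfrac{\hat C}{(1-q_2)^2}$ and $R_+=\dfrac{\hat\Sigma}{(1-q_1)^2}-\dfrac{\hat C}{(1+q_2)^2}$.
2. Put $\underline\beta=\lambda_{\max}(R_-)$, $\bar\beta=\lambda_{\max}(R_+)$ and $m=\max\{0,-\lambda_{\min}(R_-)\}$.
3. Abstain if $\underline\beta\le0$. Otherwise return a leading unit eigenvector $\hat v$ of $R_-$, with
$$\hat\rho^2=\frac{m}{m+\underline\beta}\Big(1-\frac{\underline\beta}{\bar\beta}\Big).$$

The direction is that of contrastive PCA (Abid et al., 2018) with contrast parameter $(1+q_1)^2/(1-q_2)^2$. No lower bound on the spectrum of $C$ is required as input.

**Theorem 4.1 (Finite-sample validity).** *Algorithm 1 is a $4e^{-t}$-certificate. Suppose also that $q=\max(q_1,q_2)\le1/16$ and $\beta\ge80q\|C\|_{\rm op}$. Then under every coupling, with probability at least $1-4e^{-t}$, it returns and*

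$$\hat\rho^2\le800\,q^2\,\|C\|_{\rm op}(\beta+2\|C\|_{\rm op})/\beta^2 .$$

**Theorem 4.2 (Attainment).** *Let $t\to\infty$ with $t=o(n)$. Algorithm 1 returns with probability tending to one, uniformly over parameters with gap $\delta$, in each of these cases:*

*(i) (W) or (P) holds, the records are independent, and $\delta/\delta^\dagger\to\theta\in(1,\infty)$;*

*(ii) (W) holds, the coupling is arbitrary, and $\delta/(2\sigma_1+2\sigma_2)\to\theta\in(1,\infty)$.*

*If the condition number of $C$ is bounded, then $\hat\rho$ is bounded away from one with probability tending to one.*

## 5 Consequences for the Contrast Audit Procedure

Take $C=I$, $T_1=T_2$, $t=o(n)$ and $\delta\to0$. CAP's Gaussian radii are then $\bar\eta\sim2\sigma_1$ and $\bar\eta_M\sim8\sigma_1$. Its sufficient condition is $\delta>(m_0+2)\bar\eta_M$ with $m_0>6$, which gives the constant $64^2=4096$ in Table 1. Algorithm 1 lowers this constant to $16$. By Theorem 3.1(ii), no rule whose guarantees follow from the marginal laws can lower it further throughout a neighbourhood $\mathcal N$ of $I$.

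The weak-gap regime is the one produced by heavy contamination. Suppose the reference has covariance $C+\varepsilon\beta vv^\top$, and put $\delta_0=\beta v^\top C^{-1}v$. By the gap law of Anonymous (2027, Thm. 3.1), the gap against this reference is

$$\delta_\varepsilon=\frac{(1-\varepsilon)\delta_0}{1+\varepsilon\delta_0}.$$

**Corollary 5.1 (Cost of contamination).** *Fix $\delta_0>0$. Let $n\to\infty$, $\varepsilon\uparrow1$, $T_1=T_2=T$ and $T\delta_\varepsilon^2/n\to\Lambda\in(0,\infty)$. Let $\alpha_n\to0$ with $\log(1/\alpha_n)=o(n)$. Consider $\alpha_n$-certificates that return with probability tending to one, uniformly over parameters with quiet gap $\delta_0$ and over couplings. They exist if $\Lambda>16$ and do not exist if $\Lambda<16$. If returns are required only for independent records, the critical value is $6+4\sqrt2$.*

CAP's planning example has $\delta=2$ and equal record lengths. There, formula (1) places the large-$n$ threshold for spectral rules on independent records at $T\approx10n$. These comparisons concern when a certificate is first issued. Near the threshold, our certified cone is wide.

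## 6 Conclusion and Future Work

Without independence, a visible outlier is not by itself evidence of an anomaly. In the settings above, the point at which it can be certified is the elementary bound $\kappa$.

Three limits remain. At fixed aspect ratios, the threshold for arbitrary rules is located only between $\sqrt\kappa-1$ and $\delta^\dagger$. We do not claim that the constant in $\hat\rho$ is optimal. Finally, our couplings act on whole records, so narrower classes such as i.i.d. pairs may have smaller thresholds.

## A Detailed Proofs

Write $N=T_1+T_2$, $A_1=T_1\hat\Sigma$ and $A_2=T_2\hat C$. The white Wishart law with $\nu$ degrees of freedom is $\mathcal W_\nu$ on $\mathbb R^n$ and $\mathcal W^e_\nu$ on $e^\perp$. Positive constants $c,L$ do not depend on $n$ and may change between lines. "With high probability" means with probability tending to one.

We write $\mathsf P\triangleleft\mathsf Q$ for contiguity: $\mathsf Q(\mathcal E_n)\to0$ implies $\mathsf P(\mathcal E_n)\to0$. It holds if $d\mathsf P/d\mathsf Q$, restricted to an event of high $\mathsf P$-probability, has bounded second moment. It is preserved when the same randomised map is applied to both laws.

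Given $(A_1,A_2)$, generate the records as $A_i^{1/2}$ times independent uniform $n\times T_i$ frames. This turns Wishart couplings into couplings of records and preserves independence. In the lower bounds we may therefore describe a rule by its return probability $\phi(A_1,A_2)$. We take $\alpha_n>0$.

**Proof map.** App. A.2 turns contiguous marginals into exact couplings. Apps. A.3–A.4 forge a class of "bordered" pairs. App. A.5 reduces independent records to that class, and App. A.6 deduces the lower bounds. App. A.7 treats the certificate.

### A.1 Shared facts

**(S1) Singular values** (Davidson & Szarek, 2001). For $\nu\ge n$, all singular values of an $n\times\nu$ standard Gaussian matrix lie within $\sqrt n+\sqrt{2t}$ of $\sqrt\nu$, with probability at least $1-2e^{-t}$.

**(S2) Bartlett coordinates** (Muirhead, 1982, §3.2). Given a unit vector $e$, write $A\succ0$ as

$$A=s\,(e+z\omega)(e+z\omega)^\top+A^\perp,\tag{3}$$

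where $s=e^\top Ae$, $z\ge0$, $\omega$ is a unit vector in $e^\perp$, and $A^\perp e=0$. Under $\mathcal W_\nu$, the variables $s\sim\chi^2_\nu$, $sz^2\sim\chi^2_{n-1}$, $\omega$ (uniform) and $A^\perp\sim\mathcal W^e_{\nu-1}$ are independent.

**(S3) Wishart–Beta factorisation** (Muirhead, 1982, §3.3). Let $A_i\sim\mathcal W_{T_i}$ be independent. Then $S=A_1+A_2\sim\mathcal W_N$ is independent of $M=S^{-1/2}A_1S^{-1/2}$. The matrix $M$ is orthogonally invariant, and its ordered eigenvalues have density proportional to

$$\prod_j\mu_j^{(T_1-n-1)/2}(1-\mu_j)^{(T_2-n-1)/2}\prod_{j<k}(\mu_j-\mu_k).$$

Let $J$ be this law with $(n,T_1,T_2)$ replaced by $(n-1,T_1-1,T_2-1)$. The exponents are unchanged. A whitened eigenvalue $\ell$ corresponds to the eigenvalue $T_1\ell/(T_1\ell+T_2)$ of $M$.

**(S4) Angular Gaussian law** (Tyler, 1987). If $w$ is uniform on the sphere and $P\succ0$, then $e=P^{-1/2}w/\|P^{-1/2}w\|$ has density $(\det P)^{1/2}(e^\top Pe)^{-n/2}$ relative to the uniform law. We call its law $\mathrm{AG}(P)$.

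**(S5) Concentration** (Ledoux, 2001). Suppose a density on a convex set has negative log-Hessian at least $kI$. If $U$ is $b$-Lipschitz, then $\mathbb E\exp\{a(U-\mathbb EU)\}\le\exp(a^2b^2/2k)$ for all real $a$.

**(S6) Gaussian likelihood ratios.** Let $\mathcal L_E$ be the likelihood ratio of $\nu$ draws from $N(0,I+E)$ against $N(0,I)$. For symmetric $E,\tilde E$ of norm less than one, Gaussian integration gives $\mathbb E\,\mathcal L_E\mathcal L_{\tilde E}=\det(I-E\tilde E)^{-\nu/2}$.

**(S7) Whitened spectrum under independence.** Assume (W) or (P), and rescale the whitened spectrum by $\ell\mapsto(\ell-1)/\sigma$. If $\delta=0$, its empirical law converges to a compactly supported law, and its maximum converges to the upper edge. If $\lim\delta/\delta_F\in(1,\infty)$, then $\hat\ell=\psi(\delta)+o_P(\sigma)$, and the rescaled limit lies strictly above that edge. By rank-one interlacing, the remaining eigenvalues keep the null limiting law and upper edge.

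In (P), see Wachter (1980) and Wang & Yao (2017, Thm. 3.1). In (W), the spectrum of $(W/T_i-I)/\sigma_i$ for $W\sim\mathcal W_{T_i}$ converges to the semicircle law (Bai & Yin, 1988), with no outliers by (S1). By orthogonal invariance, this matrix can be coupled to a normalised GOE matrix within $o_P(1)$ in operator norm. Taking $C=I$, the whitened covariance is therefore $I+\sigma G+\delta vv^\top+o_P(\sigma)$, with $G$ a normalised GOE matrix. Its outlier is $1+\delta+\sigma^2/\delta+o_P(\sigma)=\psi(\delta)+o_P(\sigma)$ (Benaych-Georges & Nadakuditi, 2011).

### A.2 From contiguous marginals to exact couplings

**Lemma A.1 (Completion).** *Let $\pi$ be a law on invertible matrices. Suppose that, with high $\pi$-probability, $\phi$ has null level $\alpha_n\to0$ at $(\Gamma^\top\Gamma)^{-1}$. If $\mathrm{Law}(\Gamma,A_i)\triangleleft\pi\otimes\mathcal W_{T_i}$ for $i=1,2$, then*

$$\mathbb E\,\phi(\Gamma^{-1}A_1\Gamma^{-\top},\Gamma^{-1}A_2\Gamma^{-\top})\to0 .$$

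*Proof.* Let $f_i$ be the density of $(\Gamma,A_i)$, set to $\infty$ on any singular part. Let $\mathcal E$ be the event that $f_1,f_2\le\alpha_n^{-1/2}$ and that the level condition holds at $\Gamma$. By Markov's inequality and contiguity, $\mathcal E$ has high probability.

Restrict the law of $(\Gamma,A_1,A_2)$ to $\mathcal E$, multiply it by $\alpha_n^{1/2}$, and disintegrate it with respect to $\pi$. For almost every $\Gamma$ we obtain a subprobability measure whose marginals are at most $\mathcal W_{T_1}$ and $\mathcal W_{T_2}$. The two deficits have equal mass. Adding their product, divided by that mass, gives an exact coupling. The level condition now yields $\alpha_n^{1/2}\,\mathbb E[\phi\mathbf 1_{\mathcal E}]\le\alpha_n$. ∎

### A.3 A Wishart matrix can hide an approximate eigenvector

For a matrix in the form (3) and a length $T$, put

$$h=\sqrt{n/T},\qquad u=s/T,\qquad \tau=sz^2/n,\qquad x=\frac{u-1}{h}-h(1-\tau).\tag{4}$$

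Also put $H=(A/T-I)/h$ and $\mathcal D=\{(x,\tau):\tau>0,\ x^2<4(1-\tau)\}$.

**Lemma A.2 (Quiet planting).** *Fix $h_0<1$, $L_0$ and a compact set $\mathcal K\subset\mathcal D$, and let $h\le h_0$. Let $e$ be uniform. Given $e$, let $A$ have the form (3), with $(\omega,A^\perp)$ distributed as under $\mathcal W_T$. Let $(x,\tau)$ be independent of the rest, with density at most $L_0n$ and support within $L_0/\sqrt n$ of a point $(x_*,\tau_*)\in\mathcal K$.*

*Then for large $n$ there are $|a|\le L$ and $\gamma\in[c,L]$ such that $\mathrm{Law}(A,e)\le L\mathsf Q$, with $\mathsf Q$ defined as follows. Put $P=(H-aI)^2+\gamma I$. Under $\mathsf Q$, the matrix $A$ has density $f\propto(\det P)^{-1/2}$ relative to $\mathcal W_T$, and $e\mid A\sim\mathrm{AG}(P)$. Moreover $\int f^2\,d\mathcal W_T\le L$, so $\mathrm{Law}(A)\triangleleft\mathcal W_T$.*

*Proof.* Put $p=e^\top He$. Then $u=1+hp$, $x=p-h(1-\tau)$, and

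$$He=pe+\sqrt{u\tau}\,\omega,\qquad D:=e^\top Pe=(p-a)^2+\gamma+u\tau.\tag{5}$$

By (S4), $\mathsf Q$ has density proportional to $D^{-n/2}$ relative to $\mathcal W_T\otimes\text{uniform}$. By (S2), this changes only the law of $(p,\tau)$. Its density becomes proportional to $u^{-1}\tau^{-3/2}\exp(-n\Psi/2)$, where

$$\Psi=\Phi+\log D,\qquad \Phi=\frac{hp-\log(1+hp)}{h^2}+\tau-1-\log\tau .$$

These functions extend smoothly to $h=0$.

*Choice of $(a,\gamma)$.* The equations $\nabla\Psi=0$ read

$$D=\frac{u\tau}{1-\tau},\qquad 2(a-p)=h\tau+\frac{p\tau}{1-\tau},$$

with $\tau<1$. Substituting $p=x+h(1-\tau)$, they become

$$a-h=\frac{x(2-\tau)}{2(1-\tau)},\qquad \gamma=\frac{\tau^2}{(1-\tau)^2}\Big(1-\tau-\frac{x^2}4\Big).$$

For $\gamma>0$, this says that $(x,\tau)\in\mathcal D$ and

$$a-h+\mathrm i\sqrt\gamma=\zeta+\zeta^{-1},\qquad \zeta=\frac x2-\mathrm i\sqrt{1-\tau-x^2/4}.$$

The map $\zeta\mapsto\zeta+\zeta^{-1}$ is a diffeomorphism from the lower half of the unit disc onto the upper half-plane. Hence $\Psi$ has exactly one critical point, and it depends smoothly on $(a,\gamma)$. Choose $(a,\gamma)$ so that this point is $(x_*,\tau_*)$.

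*Laplace bound.* Since $\Psi\ge\Phi+\log\gamma$ and $\Phi$ has compact sublevel sets, the critical point is the global minimum. Call the minimum value $\Psi_*$.

At fixed $(p,\tau)$, the map

$$(a,\gamma)\longmapsto\nabla\log D=\big(2(p-a)+h\tau,\ u\big)/D$$

has invertible derivative. Differentiating $\nabla\Psi=0$ in $(a,\gamma)$ therefore shows that the Hessian at the minimum is invertible. Thus $\Psi-\Psi_*$ is comparable to the squared distance near the minimum, and is at least $c$ elsewhere. By compactness, this is uniform over $[0,h_0]\times\mathcal K$.

The integral $\int u^{-1}\tau^{-3/2}\exp(-2\Phi)\,dp\,d\tau$ is a product of two gamma integrals, bounded uniformly in $h$ by Stirling's formula. It follows that

$$\int u^{-1}\tau^{-3/2}\exp\{-n(\Psi-\Psi_*)/2\}\,dp\,d\tau\le L/n .$$

So the $\mathsf Q$-density of $(x,\tau)$ is at least $cn$ within $L_0/\sqrt n$ of $(x_*,\tau_*)$. This proves the domination.

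*Second moment.* Write $A=ZZ^\top$ with $Z$ standard Gaussian. Then $\log\det P$ is the sum, over the singular values $\varsigma$ of $Z$, of $\log(\gamma+(\lambda-a)^2)$ with $\lambda=(\varsigma^2/T-1)/h$. The derivative of this function of $\varsigma$ has modulus

$$\frac{4|\lambda-a|\sqrt{1+h\lambda}}{(\gamma+(\lambda-a)^2)\sqrt n}\le\frac L{\sqrt n}.$$

The vector of singular values is 1-Lipschitz in Frobenius norm. Hence $\log\det P$ is $L$-Lipschitz in $Z$. Fact (S5) and Jensen's inequality give $\int f^2\,d\mathcal W_T\le L$. ∎

### A.4 Bordered pairs can be forged

A *bordered pair* is a pair

$$A_i=s_i(e+z_i\omega)(e+z_i\omega)^\top+A_i^\perp,\qquad i=1,2,$$

with a common $e$ and $\omega$, distributed as follows. The vector $e$ is uniform. Given $e$, the vector $\omega$ is uniform in $e^\perp$ and independent of $(A_1^\perp,A_2^\perp)$, and each $A_i^\perp\sim\mathcal W^e_{T_i-1}$. The scalars $(s_1,s_2,z_1,z_2)$ are independent of the rest.

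Put $u_i=s_i/T_i$. The pair is *admissible* if, for some $c,L$ and some $\epsilon_n\to0$, with high probability

$$|\log u_i|\le L\sigma,\qquad 0\le z_i\le L\sigma,\qquad |z_1-z_2|\le\epsilon_n\sigma,\qquad 1\le u_1/u_2\le\kappa-c\sigma.\tag{6}$$

Let $\pi_\nu$ be the law on $n\times n$ matrices with density proportional to $|\det\Gamma|^{\nu-n}\exp(-\nu\|\Gamma\|_F^2/2)$. Under it, $\nu\Gamma\Gamma^\top\sim\mathcal W_\nu$.

**Lemma A.3 (Forgery).** *Let $(A_1,A_2)$ be an admissible bordered pair, and let $\alpha_n\to0$.*

*(a) In (P), if $\phi$ is spectral with null level $\alpha_n$ at $I$, then $\mathbb E\phi(A_1,A_2)\to0$.*

*(b) In (W), there are constants $c_0,K_0$ with the following property. Let $\nu=\lfloor c_0n/\sigma^2\rfloor$, and let $\Gamma\sim\pi_\nu$ be independent of the pair. If $\phi$ has null level $\alpha_n$ whenever $\|C-I\|_{\rm op}\le K_0\sigma$, then $\mathbb E\phi(\Gamma^{-1}A_1\Gamma^{-\top},\Gamma^{-1}A_2\Gamma^{-\top})\to0$.*

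*Proof.* By conditioning, it suffices to treat an arbitrary deterministic sequence of scalars satisfying (6).

*Step 1: change the basis.* For $k_1>0$ and real $k_2$, let

$$g=I+\big((k_1-1)e+k_2\omega\big)e^\top .$$

This map fixes $e^\perp$ pointwise. Hence $A_i'=gA_ig^\top$ has the same bordered form and the same $A_i^\perp$, with

$$u_i'=k_1^2u_i,\qquad z_i'=(z_i+k_2)/k_1 .$$

Consider $y\mapsto(1+\sigma_1y+\sigma_1^2)/(1-\sigma_2y+\sigma_2^2)$ on $[-2,2]$. It increases from a value at most $1-c\sigma$ to $\kappa$, with derivative at most $L\sigma$. By (6), it equals $u_1/u_2$ at some $y$ with $|y|\le2-c$.

Choose $k_1$ so that $u_1'=1+\sigma_1y+\sigma_1^2$. Then $u_2'=1-\sigma_2y+\sigma_2^2$. Choose $k_2$ so that $z_1'=\eta\sigma$, for a small constant $\eta>0$. Then $z_2'=(\eta+o(1))\sigma$. The coordinates (4) of $A_i'$ satisfy

$$\tau_i\asymp\eta^2,\qquad x_1=y+\sigma_1\tau_1,\qquad x_2=-y+\sigma_2\tau_2 .$$

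For small $\eta$, both points lie in a fixed compact subset of $\mathcal D$.

Now add to $k_1$ and $k_2$ independent variables, uniform on $[0,\sigma/\sqrt n]$. We have $u_i'=k_1^2u_i$ and $\tau_i=u_i(z_i+k_2)^2/\sigma_i^2$. So each map $(k_1,k_2)/\sigma\mapsto(x_i,\tau_i)$ is uniformly bi-Lipschitz on this square. Lemma A.2 therefore applies to each $A_i'$, and $\mathrm{Law}(A_i')\triangleleft\mathcal W_{T_i}$.

A spectral rule has $\phi(A_1,A_2)=\phi(A_1',A_2')$. Lemma A.1 with $\Gamma=I$ proves (a).

*Step 2: hide the change of basis.* Assume (W) and put $\Gamma'=g\Gamma$. Then

$$\Gamma^{-1}A_i\Gamma^{-\top}=\Gamma'^{-1}A_i'\Gamma'^{-\top}.$$

By (S1), $\|(\Gamma^\top\Gamma)^{-1}-I\|_{\rm op}\le3\sqrt{n/\nu}\le K_0\sigma$ with high $\pi_\nu$-probability, where $K_0=4/\sqrt{c_0}$. By Lemma A.1, it remains to prove

$$\mathrm{Law}(\Gamma',A_i')\triangleleft\pi_\nu\otimes\mathcal W_{T_i}.\tag{7}$$

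Fix $i$, and take $H,P,f$ from Lemma A.2. The pair $(A_i',e)$ determines $\omega$, $k_1$ and $k_2$, and hence $E=gg^\top-I$. This symmetric matrix has range in $\mathrm{span}(e,\omega)$ and norm at most $L\sigma$.

By a change of variables, the density of $\Gamma'$ given $(A_i',e)$, relative to $\pi_\nu$, is $\mathcal L_E$ evaluated at the scatter matrix $\nu\Gamma'\Gamma'^\top$. By Lemma A.2, the density in (7) at $(\Gamma',A)$ is at most $Lf(A)\bar{\mathcal L}$, where

$$\bar{\mathcal L}=\mathbb E_{e\sim\mathrm{AG}(P)}\big[\mathbf 1_{\mathcal B}\,\mathcal L_E\big].$$

Here $\mathcal B$ is the event that the coordinates (4) of $(A,e)$ lie in the support of $(x_i,\tau_i)$.

Fix $A$ with $\|H\|_{\rm op}\le3$. Take independent $e,\tilde e\sim\mathrm{AG}(P)$, and put $\varrho=\max_{0\le j\le2}|e^\top H^j\tilde e|$. Suppose both vectors satisfy $\mathcal B$. By (5), all inner products between $\{e,\omega\}$ and $\{\tilde e,\tilde\omega\}$ are at most $L\varrho$ in modulus. Thus $E\tilde E$ has at most two nonzero eigenvalues, each of modulus at most $L\sigma^2\varrho^2=o(1)$. By (S6),

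$$\int\bar{\mathcal L}^2\,d\pi_\nu\le\mathbb E\exp(L\nu\sigma^2\varrho^2)\le\mathbb E\exp(Lc_0n\varrho^2).$$

The matrix $P$ has bounded condition number. By (S4), given $\tilde e$, each $|e^\top H^j\tilde e|$ is at most a constant times the modulus of one coordinate of a uniform unit vector. Hence $\mathbb E\exp(cn\varrho^2)\le L$, and the last display is bounded for small $c_0$.

The density in (7) therefore has bounded second moment on $\{\|H\|_{\rm op}\le3\}$. This event has high probability by (S1) and Step 1. This proves (7). ∎

### A.5 Independent records reduce to a bordered pair

Put $b_2=(N-n)/(N+\delta T_1)$ and $b_1=(1+\delta)b_2$, so that $b_1T_1+b_2T_2=N-n$. Under $\mathsf P$, draw $v$ uniformly, and then draw independent records with covariances $I+(b_i-1)vv^\top$. Each such parameter has gap $\delta$.

**Lemma A.4 (Reduction).** *Assume (W) or (P), with $\lim\delta/\delta_F>1$ and $\lim\delta/\delta^\dagger<1$. There is an admissible bordered pair, with law $\mathsf B$, such that $\mathsf P\triangleleft\mathsf B$ in (W). In (P), the same contiguity holds for the laws of the whitened spectrum.*

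*Proof. Step 1: separate the spectrum from the basis.* Under $\mathsf P$, (S2) gives

$$A_i=(\sqrt{s_i}\,v+\xi_i)(\sqrt{s_i}\,v+\xi_i)^\top+A_i^\perp,\tag{8}$$

with independent $s_i\sim b_i\chi^2_{T_i}$, standard Gaussian $\xi_i\in v^\perp$, and $A_i^\perp\sim\mathcal W^v_{T_i-1}$. Put $s=s_1+s_2$ and $r=s_1/s$. Relative to $\mathrm{Beta}(T_1/2,T_2/2)$, the variable $r$ has density proportional to $(1+\delta-\delta r)^{-N/2}$.

Define $\mathsf P'$ by keeping $r$ and replacing $s$ with an independent $\chi^2_{N-n}$ variable. This rescales the $v$-coordinate of both records, so the whitened spectrum does not change.

In (W), the laws $\mathsf P$ and $\mathsf P'$ are also within $o(1)$ in total variation. Indeed, given $r$, the original $s$ is a multiple of a $\chi^2_N$ variable. The multiplier is distributed as

$$b_2+(b_1-b_2)\,\mathrm{Beta}(T_1/2,T_2/2)=1-n/N+o_P(N^{-1/2}).$$

By the local limit theorem for gamma laws, both conditional laws of $s$ approach the normal law with mean $N-n$ and variance $2N$ in total variation.

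Given $v$, the density of $\mathsf P'$ relative to $\mathcal W_{T_1}\otimes\mathcal W_{T_2}$ is proportional to

$$(v^\top Sv)^{-n/2}\Big(1+\delta-\delta\,\frac{v^\top A_1v}{v^\top Sv}\Big)^{-N/2}.$$

By (S4), its average over $v$ is $(\det S)^{-1/2}\,\mathbb E_w(1+\delta-\delta w^\top Mw)^{-N/2}$, with $w$ uniform. By (S3), under $\mathsf P'$ the following are independent: $S\sim\mathcal W_{N-1}$, the eigenvalues $\lambda>\mu_1>\dots>\mu_{n-1}$ of $M$, and a Haar matrix of eigenvectors of $M$.

*Step 2: the law of the bulk given the outlier.* Put $d_j=\delta(\lambda-\mu_j)/(1+\delta-\delta\lambda)$. Let $w_j$ be the coordinates of $w$ along the $n-1$ bulk eigenvectors. Their joint density on the unit ball is proportional to $(1-\sum w_j^2)^{-1/2}$, and

$$1+\delta-\delta w^\top Mw=(1+\delta-\delta\lambda)\Big(1+\sum_j d_jw_j^2\Big).$$

Substitute $y_j=\sqrt{d_j}\,w_j$. The density proportional to $(1+\|y\|^2)^{-N/2}$ on $\mathbb R^{n-1}$ is that of $Z/\sqrt Y$, where $Z$ is standard Gaussian and $Y\sim\chi^2_{N-n+1}$ is independent of it. So the density of $\mu$ given $\lambda$, relative to $J$, is proportional to

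$$\mathbf 1_{\{\mu_1<\lambda\}}\,F\prod_j(\lambda-\mu_j)^{1/2},\qquad F=\mathbb E\big[(1-V)^{-1/2};\,V<1\big],\qquad V=\sum_j\frac{Z_j^2}{d_jY}.\tag{9}$$

*Step 3: $F$ is of order one.* Put $\ell=1+\delta$, $\psi=\psi(\delta)$, and

$$\lambda_*=\frac{T_1\psi}{T_1\psi+T_2},\qquad r_*=\frac{T_1\ell}{T_1\ell+T_2}.$$

Then $r=r_*+o_P(\sigma)$, and $\lambda=\lambda_*+o_P(\sigma)$ by (S7).

The form $(1-\lambda)A_1-\lambda A_2$ is negative semidefinite and singular. Insert (8) and maximise over the $v$-coordinate. What remains on $v^\perp$ is

$$\frac{\lambda(1-\lambda)}{\lambda-r}\,\xi\xi^\top-(\lambda S'-A_1^\perp),$$

where $\xi=\sqrt{1-r}\,\xi_1-\sqrt r\,\xi_2$ and $S'=A_1^\perp+A_2^\perp$. With high probability $\lambda S'-A_1^\perp\succ0$ by (S7). Singularity then gives

$$\xi^\top(\lambda S'-A_1^\perp)^{-1}\xi=\frac{\lambda-r}{\lambda(1-\lambda)}.$$

Here $\xi$ is standard Gaussian and independent of the $A_i^\perp$, so $\xi^\top S'^{-1}\xi\sim\chi^2_{n-1}/\chi^2_{N-n}$. By (S3), $S'^{-1/2}A_1^\perp S'^{-1/2}$ is orthogonally invariant, is independent of $S'^{-1/2}\xi$, and has spectrum distributed as $J$. The law of large numbers and monotonicity in $\lambda$ give, for $\mu\sim J$,

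$$\frac1{N-n}\sum_j\frac1{\lambda_*-\mu_j}=(1+o_P(1))\,\frac{\lambda_*-r_*}{\lambda_*(1-\lambda_*)}.\tag{10}$$

By (S7), the same holds for the bulk under $\mathsf P'$.

Take $\epsilon_n\to0$ slowly. Call $\lambda$ good if $|\lambda-\lambda_*|\le\epsilon_n\sigma$. Let $\mathcal G$ be the set of $\mu$ with $\mu_1\le\lambda_*-2c_1\sigma$ for which (10) holds with relative error at most $\epsilon_n$. For a small constant $c_1$, the set $\mathcal G$ has high probability under both $J$ and $\mathsf P'$.

For good $\lambda$ and $\mu\in\mathcal G$, the sum $(N-n)^{-1}\sum_jd_j^{-1}$ equals $1+o(1)$ times

$$\frac{(\ell-\delta\lambda_*)(\lambda_*-r_*)}{\delta\lambda_*(1-\lambda_*)}=\frac{(T_1\psi+T_2\ell)(\psi-\ell)}{\delta\psi\,(T_1\ell+T_2)}=1-\frac{\delta^2-\sigma_1^2-\ell^2\sigma_2^2}{(\delta+\sigma_1^2)(\delta-\ell\sigma_2^2)}.$$

This is bounded away from one because $\lim\delta/\delta_F>1$. Each summand is at most $L/n$. Bernstein's inequality therefore gives $\Pr(V>1-c)\le L\exp(-cn)$, so $F\ge1/2$.

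Next, $\log V$ is the sum of $\log\|Z\|^2$ and an independent variable, so its density is at most $L\sqrt n$. Hölder's inequality with exponents $3/2$ and $3$ gives

$$F\le c^{-1/2}+Ln^{1/3}\exp(-cn/3)\le L .$$

*Step 4: replace the bulk by $J$.* Fix a good $\lambda$, and put $U=\frac12\sum_j\log\max(\lambda-\mu_j,c_1\sigma)$. Its squared Lipschitz constant is at most $Ln/\sigma^2\le LT_1$. On the convex set of ordered eigenvalues, the negative log-Hessian of $J$ is at least $\frac12(T_1-n-1)I$. By (S5), $\bar U=U-\mathbb E_JU$ satisfies $\mathbb E_J\exp(\pm2\bar U)\le L$.

By Cauchy–Schwarz,

$$\mathbb E_J[\exp(\bar U)\mathbf 1_{\mathcal G}]\ge J(\mathcal G)^2/\mathbb E_J\exp(-\bar U)\ge c .$$

Hence the normalised density (9) is at most $L\exp(\bar U)$ on $\mathcal G$, and has bounded second moment there. It follows that $\mathrm{Law}(\lambda,\mu)\triangleleft\mathrm{Law}(\lambda)\otimes J$.

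*Step 5: identify the bordered pair.* Define $\mathsf B$ by drawing, independently, $\lambda$ from its law above, $\mu\sim J$, a Haar matrix $[o,O]$ with first column $o$, and $S\sim\mathcal W_{N-2}$. Set

$$A_1=S^{1/2}\big(\lambda oo^\top+O\,\mathrm{diag}(\mu)\,O^\top\big)S^{1/2},\qquad A_2=S-A_1 .$$

Step 4 gives the claimed contiguity of spectra. The Cholesky factors of $\mathcal W_{N-1}$ and $\mathcal W_{N-2}$ differ by one degree of freedom in each of $n$ independent diagonal entries. Their Kullback–Leibler divergence is thus $O(n/N)$. With Step 1, this gives $\mathsf P\triangleleft\mathsf B$ in (W).

Put $e=S^{-1/2}o/\|S^{-1/2}o\|$. By (S4), $(S,e)$ has density proportional to $(e^\top Se)^{-n/2}$ relative to $\mathcal W_{N-1}\otimes\text{uniform}$. So $e$ is uniform. Given $e$, the coordinates (3) of $S$ are independent, with

$$s\sim\chi^2_{N-n-1},\qquad sz^2\sim\chi^2_{n-1},\qquad \omega\ \text{uniform},\qquad S^\perp\sim\mathcal W^e_{N-2}.$$

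We have $S^{1/2}o=\sqrt s\,(e+z\omega)$. Also $S^{1/2}O=(S^\perp)^{1/2}O'$, where, given $(S,e)$, the matrix $O'$ is a uniform orthonormal frame of $e^\perp$. By (S3) in dimension $n-1$, the pair is bordered, with $s_1=\lambda s$, $s_2=(1-\lambda)s$ and $z_1=z_2=z$.

The first three conditions in (6) follow from these laws and $\lambda=\lambda_*+o_P(\sigma)$. Finally, $u_1/u_2=\psi(\delta)+o_P(\sigma)$. With high probability this lies in $[1,\kappa-c\sigma]$, since $\lim\delta/\delta^\dagger<1$. ∎

### A.6 The lower bounds (Thms. 3.1 and 3.2)

A change of basis preserves the gap, so we may take $C_0=I$.

*Small gaps.* Suppose $\lim\delta/(\sqrt\kappa-1)<1$. Then $1+\delta=(1+\vartheta\sigma_1)/(1-\vartheta\sigma_2)$ with $\lim\vartheta<1$. Draw $v$ uniformly, and draw independent records with

$$\Sigma=I+\vartheta\sigma_1vv^\top,\qquad C=I-\vartheta\sigma_2vv^\top .$$

The gap is $\delta$. We apply the usual second-moment argument (Perry et al., 2016) to each record separately. Let $B\sim\mathrm{Beta}(\frac12,\frac{n-1}2)$. By (S6) and Bernoulli's inequality, the density of $A_i$ relative to $\mathcal W_{T_i}$ has second moment

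$$\mathbb E(1-\vartheta^2\sigma_i^2B)^{-T_i/2}\le\mathbb E(1-B)^{-\vartheta^2n/2}=O(1).$$

Lemma A.1 with $\Gamma=I$ shows that the average return probability tends to zero. This proves Theorem 3.2(ii). It also proves Theorems 3.1(i) and 3.2(i) in this range, because under independence the law of the whitened spectrum depends only on $\delta$.

*Remaining gaps.* Otherwise $\lim\delta/\delta_F>1$, and Lemma A.4 applies. In (P), combining it with Lemma A.3(a) proves Theorem 3.2(i).

In (W), draw $(A_1,A_2)\sim\mathsf P$ and, independently, $\Gamma\sim\pi_\nu$. Given $(\Gamma,v)$, the matrices $\Gamma^{-1}A_i\Gamma^{-\top}$ come from independent records with gap $\delta$ and background

$$\Gamma^{-1}\big(I+(b_2-1)vv^\top\big)\Gamma^{-\top}.$$

Since $b_2-1=O(\sigma)$, this background lies in $\mathcal N$ with high probability, for a large constant $K\ge K_0$. By Lemmas A.4 and A.3(b), the average return probability tends to zero. It therefore tends to zero along some sequence of parameters with $C\in\mathcal N$. This proves Theorem 3.1(i).

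*Theorem 3.1(ii).* Draw $e$ uniformly and, independently, $A_2\sim\mathcal W_{T_2}$. Set

$$A_1=(I+\delta ee^\top)^{1/2}A_2(I+\delta ee^\top)^{1/2}.$$

Given $e$, this is a coupling with gap $\delta$. By (S2) it is a bordered pair, with $A_1^\perp=A_2^\perp$, $u_1/u_2=1+\delta$ and $z_1=z_2/\sqrt{1+\delta}$. Also $u_2=1+o_P(\sigma)$ and $z_2=(1+o_P(1))\sigma_1$. Since $\kappa=1+4\sigma_1+o(\sigma)$, the pair is admissible. Apply Lemma A.3(b), and select $(\Gamma,e)$ as in the previous paragraph. ∎

### A.7 The certificate (Thms. 4.1 and 4.2, Cor. 5.1)

*Proof of Theorem 4.1.* By (S1) and a union bound, under any coupling, with probability at least $1-4e^{-t}$,

$$(1-q_1)^2\Sigma\preceq\hat\Sigma\preceq(1+q_1)^2\Sigma,\qquad(1-q_2)^2C\preceq\hat C\preceq(1+q_2)^2C.\tag{11}$$

On this event, $R_-\preceq\beta vv^\top\preceq R_+$, so $\underline\beta\le\beta\le\bar\beta$. In particular, the rule abstains when $\beta=0$.

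Suppose it returns. Since $R_-\succeq(\underline\beta+m)\hat v\hat v^\top-mI$, we have

$$(\underline\beta+m)\hat v\hat v^\top\preceq mI+\beta vv^\top .$$

If $m=0$, this forces $\hat v=\pm v$. Otherwise it gives $\hat v^\top(mI+\beta vv^\top)^{-1}\hat v\le(\underline\beta+m)^{-1}$. Writing $\rho=\sin\angle(\hat v,v)$, this is

$$\frac{\rho^2}m+\frac{1-\rho^2}{m+\beta}\le\frac1{m+\underline\beta}.$$

Rearranging gives $\rho^2\le\frac m{m+\underline\beta}(1-\underline\beta/\beta)\le\hat\rho^2$.

For $q\le1/16$, (11) also gives

$$R_-\succeq(1-4q)\beta vv^\top-20qC,\qquad R_+\preceq(1+16q)\beta vv^\top+20qC.$$

Hence $m\le20q\|C\|_{\rm op}$ and $\bar\beta-\underline\beta\le20q(\beta+2\|C\|_{\rm op})$. If $\beta\ge80q\|C\|_{\rm op}$, then $\underline\beta\ge\beta/2$, and the bound on $\hat\rho$ follows. ∎

*Proof of Theorem 4.2.* The rule returns exactly when $\hat\ell>(1+q_1)^2/(1-q_2)^2=\kappa+o(\sigma)$. In case (i), (S7) gives $\hat\ell\ge\kappa+c\sigma$ with high probability.

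In case (ii), take $w=C^{-1}v$. The two marginal chi-square laws give, uniformly over couplings,

$$\hat\ell\ge\frac{w^\top\hat\Sigma w}{w^\top\hat Cw}=1+\delta+O_P(N^{-1/2}).$$

Since $\kappa=1+2\sigma_1+2\sigma_2+o(\sigma)$, again $\hat\ell\ge\kappa+c\sigma$ with high probability.

Evaluating $R_-$ at the leading generalised eigenvector gives $\underline\beta\ge c\sigma\lambda_{\min}(C)$ on (11). That event also gives $m\le L\sigma\|C\|_{\rm op}$. For bounded condition number, $\hat\rho^2\le m/(m+\underline\beta)$ is therefore bounded away from one. ∎

*Proof of Corollary 5.1.* Regime (W) holds, and every contaminated parameter has gap $\delta_\varepsilon$. Conversely, let $(C',\beta',v)$ have gap $\delta_\varepsilon$. Put $\beta=\beta'/(1-\varepsilon)$ and $C=C'-\varepsilon\beta vv^\top$. Then

$$\varepsilon\beta\,v^\top C'^{-1}v=\frac{\varepsilon\delta_0}{1+\varepsilon\delta_0}<1 .$$

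So $C\succ0$, and the Sherman–Morrison formula gives $\beta v^\top C^{-1}v=\delta_0$. The contaminated class is thus the full class with gap $\delta_\varepsilon$.

Now apply Theorems 3.1, 4.1 and 4.2 with $t=\log(4/\alpha_n)$. By (2), the two thresholds are $4\sigma_1$ and $(2+\sqrt2)\sigma_1$. Squaring the constants gives $16$ and $6+4\sqrt2$. ∎
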